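# THE SHARP ERROR OF ATOMIC NORM RECOVERY WITHOUT FREQUENCY SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies atomic norm-regularized least squares for line spectra whose frequencies may be arbitrarily close. A unit-norm signal of length $N$, with $s$ lines and complex amplitudes, is observed through $M$ Gaussian measurements. The regularization parameter $\tau$ is at least twice the dual atomic norm of the back-projected noise. We prove that, with high probability, the reconstruction error is at most a constant times

$$\left(\frac{s^2\log(eN/M)}{M}\right)^{3/2}+(s\tau)^{3/4}.$$

If $s\ge2$ and $M$ is below a fixed fraction of $N$, this bound, truncated at $1$, is attained up to a constant by one signal for all such $\tau$. We also prove that, for amplitudes in an $\ell_p$ ball with $0<p\le1$, the continuous Fourier dictionary achieves the compressed sensing rates of an orthonormal basis if and only if $p\ge1/2$. The main tool is a decomposability inequality for the atomic norm that holds at every signal and uses no dual certificate.

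**Index Terms**— Atomic norm, Beurling Lasso, line spectra, separation condition, oracle inequality, compressed measurements.

## 1. INTRODUCTION

The atomic norm [2] is the standard convex penalty for signals with a few spectral lines at continuous frequencies. Its theory is well developed when the frequencies are a few multiples of $2\pi/N$ apart. The signal is then recovered exactly from consecutive samples [3], random samples [4] or Gaussian measurements [5], and it is denoised with mean squared error of order $s\log N/N$ [6].

These results rest on a dual certificate, which need not exist for close frequencies [7, 8] unless the amplitudes are positive [9]. For arbitrary frequencies and phases, the best guarantee we know for this estimator is the slow rate $(\log N/N)^{1/2}$ of [10]. Shen, Romberg and Gu [1] posed the problem with Gaussian compression and no separation. They stated a slow-rate bound for $M$ of order $s^2\log s$, and contrasted this with the on-grid requirement $s\log(N/s)$. Their argument treats the minimizer as if it had $s$ lines, which need not be so.

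Other estimators avoid separation. Hankel nuclear norm minimization is exact from $O(s\log^2N)$ rescaled Gaussian measurements [11], and adaptive filters denoise at a nearly minimax rate [12]. These results do not say how accurate the atomic norm itself is, or whether the $s^2$ in [1] is real. We answer both questions.

### 1.1. Problem Formulation

Let $N=n+1\ge2$. The atoms are the unit vectors $a_\omega=N^{-1/2}(e^{i\omega t})_{t=0}^n$. A *decomposition* of $x\in\mathbb C^N$ is a finite or absolutely convergent sum

$$x=\sum_k c_ka_{\omega_k},\qquad c_k\in\mathbb C. \tag{1}$$

The atomic norm $\|x\|_{\mathcal A}$ is the least value of $\sum|c_k|$, and its dual is $\|q\|_{\mathcal A}^*=\max_\omega|\langle a_\omega,q\rangle|$. Note that $\|x\|_2\le\|x\|_{\mathcal A}$. Let $\mathcal E_s$ be the set of signals having a decomposition with at most $s$ terms.

Given $y=\Phi x^*+w$ with $\Phi\in\mathbb R^{M\times N}$, let $\hat x$ be any solution of

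$$\min_x\ \tfrac12\|y-\Phi x\|_2^2+\tau\|x\|_{\mathcal A}. \tag{2}$$

For $\tau=0$, problem (2) means minimizing $\|x\|_{\mathcal A}$ subject to $\Phi x=y$. The pair $(w,\tau)$ is *admissible* if $\tau>0$ and $\tau\ge2\|\Phi^{\mathrm T}w\|_{\mathcal A}^*$, or if $w=0$ and $\tau=0$.

We call $\Phi$ *Gaussian* if $M\le N$ and its entries are independent $\mathcal N(0,1/M)$ variables, and we put

$$K_M=\frac{M}{\log(eN/M)}.$$

The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute positive constants unless stated otherwise.

### 1.2. Main Contribution

The first contribution is a deterministic inequality showing that the atomic norm is approximately decomposable, like the $\ell_1$ norm, at every signal (Theorem 1). The second is an error bound for Gaussian $\Phi$ and admissible $(w,\tau)$, with no assumption on the frequencies or phases (Theorem 2). The third is a matching lower bound for $s\ge2$ and $M\le N/C$ (Theorem 3). In this range, the worst-case relative error is determined up to constants in $s$, $M$, $N$ and $\tau$ simultaneously, until it reaches order one.

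## 2. GENERAL DECOMPOSABILITY AND ERROR BOUND

The usual analysis of $\ell_1$ regularization projects onto the large coordinates of the signal [13]. Off the grid, the natural substitute is a filter that passes the strong lines. A filter, however, needs samples outside the observation window. We therefore split the signal with two linear tapers, and filter each part toward the end at which it vanishes.

For $f(z)=\sum_{j\ge0}f_jz^j$, put $\|f\|_{H^2}^2=\sum|f_j|^2$ and

$$(T_fx)_t=\sum_{j=0}^{n-t}f_j\,\frac{n-t-j}{n}\,x_{t+j}+\sum_{j=0}^{t}\overline{f_j}\,\frac{t-j}{n}\,x_{t-j}. \tag{3}$$

This is complex-linear in $x$ and real-linear in $f$, and $T_1=I$.

**Lemma 1.** *Let $L>0$, and let $f$ be analytic in the disc $|z|<e^{L/n}$.*

*(a) For all $h\in\mathbb C^N$, $\ \|T_fh\|_{\mathcal A}\le2\sqrt N\,\|f\|_{H^2}\|h\|_2$.*

*(b) Suppose that $f$ differs by a constant from $f^+-f^-$, where $f^\pm$ are analytic with nonnegative real part in that disc. Then*

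$$\|T_fa_\omega\|_{\mathcal A}\le|f(e^{i\omega})|+\frac4L\operatorname{Re}(f^++f^-)(e^{i\omega}).$$

*Proof.* See Section 6.1. □

It is essential that the coefficient of $|f(e^{i\omega})|$ is exactly one. This will make our filter a contraction in the atomic norm.

For real $K>0$, define

$$\Delta_K(x)=\inf\Big\{\sum_k\frac{|c_k|}{1+g_k}\ :\ x=\sum_kc_ka_{\omega_k},\ \ g_k\ge0,\ \ \sum_kg_k\le K\Big\}. \tag{4}$$

One may think of $g_k$ as the number of Fourier bins allotted to the $k$th line. The quantity $\Delta_K$ takes the place of the best $K$-term approximation error in $\ell_1$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for all $x,h\in\mathbb C^N$ and $K>0$,*

$$\|x+h\|_{\mathcal A}\ \ge\ \|x\|_{\mathcal A}+(1-\varepsilon)\|h\|_{\mathcal A}-C_\varepsilon\big(\sqrt K\,\|h\|_2+\Delta_K(x)\big). \tag{5}$$

*Proof.* See Section 6.2. □

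Once (5) is available, the standard argument gives an oracle inequality.

**Proposition 1.** *Suppose that*

$$\|h\|_2\le2\|\Phi h\|_2+\|h\|_{\mathcal A}/\sqrt{K_0}\qquad\text{for all }h\in\mathbb C^N. \tag{6}$$

*Then for every $x^*$, every admissible $(w,\tau)$ and every $0<K\le K_0/C$,*

$$\|\hat x-x^*\|_2\le C\tau\sqrt K+\Delta_K(x^*)/\sqrt K.$$

*Proof.* See Section 6.3. □

Since $\varepsilon$ in (5) is arbitrary, the factor $2$ in the definition of admissibility can be replaced here by any number above $1$, at the cost of larger constants.

## 3. RECOVERY ERRORS OF UNSEPARATED LINE SPECTRA

To apply Proposition 1, we bound $\Delta_K$.

**Lemma 2.** *(a) For every decomposition (1) and every $p\in[1/2,1]$, $\ \Delta_K(x)\le K^{1-1/p}\|c\|_p$.*

*(b) Every $x\in\mathcal E_s$ has a decomposition with $\|c\|_{1/2}\lesssim s^3\|x\|_2$. Hence $\Delta_K(x)\lesssim s^3\|x\|_2/K$.*

*Proof.* See Section 6.4. □

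The decomposition in (b) is not the $s$-term one, whose amplitudes can be arbitrarily large compared with $\|x\|_2$.

**Theorem 2.** *Let $\Phi$ be Gaussian. With probability at least $1-e^{-M/C}$, the following hold for all $x^*$, all admissible $(w,\tau)$ and all solutions $\hat x$.*

*(a) For every decomposition $x^*=\sum c_ka_{\omega_k}$ and every $p\in[1/2,1]$,*

$$\|\hat x-x^*\|_2\lesssim\|c\|_p\,K_M^{1/2-1/p}+\|c\|_p^{p/2}\,\tau^{1-p/2}. \tag{7}$$

*(b) If $x^*\in\mathcal E_s$, then*

$$\|\hat x-x^*\|_2\lesssim(s^2/K_M)^{3/2}\|x^*\|_2+(s\tau)^{3/4}\|x^*\|_2^{1/4}. \tag{8}$$

*For $\Phi=I$, both bounds hold deterministically and without their first terms.*

*Proof.* See Section 6.5. □

Three remarks are in order. First, the case $p=1$ of (7) is the slow rate, and every $p<1$ gives a faster one.

Second, the first term of (7) is optimal among all methods when $K_M\ge1$ and $M<N$. Even for frequencies on the Fourier grid, every $M\times N$ matrix and decoder has worst-case error at least of order $K_M^{1/2-1/p}$ on the unit $\ell_p$ ball [14].

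Third, $s$ amplitudes satisfy $\|c\|_{1/2}\le s^{3/2}\|c\|_2$. For $w=0$ and $\tau=0$, the error is therefore $\lesssim(s/K_M)^{3/2}\|c\|_2$. Thus order $s\log(eN/s)$ measurements give any fixed accuracy relative to the amplitudes. Accuracy relative to the signal costs more, because close lines can nearly cancel.

## 4. MATCHING LOWER BOUNDS

**Theorem 3.** *For all $s\ge2$ and $N\ge17$ there is $x^*\in\mathcal E_s$ with $\|x^*\|_2=1$ and the following properties.*

*(a) Let $\Phi$ be Gaussian with $M\le N/C$. With probability at least $1-Ce^{-M/C}$, for all admissible $(w,\tau)$ and all solutions $\hat x$,*

$$\|\hat x-x^*\|_2\gtrsim\min\big\{1,\ (s^2/K_M)^{3/2}+(s\tau)^{3/4}\big\}. \tag{9}$$

*(b) Let $\Phi=I$. For all admissible $(w,\tau)$ with $\tau\ge Cs^3/N^2$,*

$$\|\hat x-x^*\|_2\gtrsim\min\{1,(s\tau)^{3/4}\}.$$

*For $s=2$, the two amplitudes of $x^*$ are bounded by an absolute constant.*

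*Proof.* See Section 6.6. □

The theorem has four consequences.

*Number of measurements.* Suppose there is no noise and $C\le M\le N/C$. A small relative error $\epsilon$ on all of $\mathcal E_s$ is achieved with high probability if and only if, up to constants,

$$M\gtrsim s^2\epsilon^{-2/3}\log(eN/M).$$

No choice of $\tau$ lowers this requirement. The quadratic dependence on $s$ is thus a property of the estimator.

*The threshold $p=1/2$.* The two-line signal has bounded $\|c\|_p$ for each fixed $p>0$, and its error is at least of order $K_M^{-3/2}$ for large $K_M$. Hence (7) fails for every $p<1/2$.

*Denoising.* Take $\Phi=I$, white Gaussian noise of variance $\sigma^2$, and signals in $\mathcal E_s$ with $\|x^*\|_2^2=N$. With high probability, $\|w\|_{\mathcal A}^*\asymp\sigma\sqrt{\log N}$. For fixed $s\ge2$ and $\sigma>0$ and large $N$, the worst-case error at the best admissible $\tau$ is then

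$$\frac1N\|\hat x-x^*\|_2^2\asymp\Big(\frac{s^2\sigma^2\log N}{N}\Big)^{3/4}.$$

The exponent lies strictly between the $1/2$ of [10] and the $1$ that holds under separation [6].

*The bound stated in [1].* Theorem 1 of [1] gives an error that tends to zero with $\tau$ when $w=0$. By (9), this cannot hold for complex amplitudes, even with $s=2$. The atoms in [1] are written without phases. Our examples need phases, so they say nothing about positive amplitudes.

## 5. CONCLUSION

Without separation, atomic norm regularization obeys the on-grid $\ell_p$ rates for $1/2\le p\le1$ and saturates at $p=1/2$. For $s\ge2$ lines, Gaussian compression with $M\le N/C$, and admissible regularization, its worst-case relative error has the order (8), up to truncation at one. We have not treated values of $\tau$ below the dual norm of the back-projected noise, the localization of individual frequencies, or multidimensional spectra.

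## 6. PROOF

### 6.1. The Proof of Lemma 1

(a) Let $u_t=(1-t/n)h_t$ and $\hat u(\omega)=\sum_{t=0}^nu_te^{-i\omega t}$. The first sum in (3), applied to $h$, is the vector

$$\sqrt N\int_0^{2\pi}f(e^{i\omega})\,\hat u(\omega)\,a_\omega\,\frac{d\omega}{2\pi}.$$

By Cauchy–Schwarz and Parseval, its atomic norm is at most $\sqrt N\|f\|_{H^2}\|h\|_2$. The second sum is handled in the same way, with $\overline{f(e^{i\omega})}$ and the taper $t/n$.

(b) Say that $(u_t)_{t=0}^n$ has *mass at most* $A$ if $u_t=\int e^{i\theta t}d\nu(\theta)$ for a measure $\nu$ of total variation at most $A$. The entrywise product of $u$ with $a_\omega$ is then $\int a_{\omega+\theta}\,d\nu$, so its atomic norm is at most $A$. We use two examples.

First, for $|\lambda|<1$, the sequences $\lambda^t$ and $\lambda^{n-t}$ have mass at most $1$, by the Poisson formula.

Second, $(1-t/n)+e^{i\phi}t/n$ has mass at most $1$ for real $\phi$. This is the dual form of a classical refinement of Bernstein's inequality [15]. To check it, let $\Lambda(j)=(1-|j|/n)_+$. Take the uniform probability measure on the $n$ solutions of $e^{in\theta}=e^{i\phi}$, and multiply it by the Fejér kernel $\sum_j\Lambda(j)e^{-ij\theta}\ge0$. The resulting positive measure has moments $\sum_{k\in\mathbb Z}e^{ik\phi}\Lambda(t-kn)$. These equal the given sequence for $0\le t\le n$, and equal $1$ at $t=0$.

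Put $\zeta=e^{i\omega}$ and $R_f(l)=\sum_{j\ge1}f_j\zeta^j\min(j,l)$. Since $(l-j)_+=l-\min(j,l)$,

$$(T_fa_\omega)_t=(a_\omega)_t\Big[f(\zeta)\Big(1-\frac tn\Big)+\overline{f(\zeta)}\,\frac tn-\frac{R_f(n-t)+\overline{R_f(t)}}{n}\Big]. \tag{10}$$

By the second example, the first two terms in the bracket together have mass at most $|f(\zeta)|$.

For the remainder, note that $R_f=R_{f^+}-R_{f^-}$. Let $r=e^{-L/n}$. By Herglotz's theorem, there are a real $\alpha$ and a positive measure $\nu$ on the unit circle such that

$$f^+(z)=i\alpha+\int\frac{1+rz\bar\xi}{1-rz\bar\xi}\,d\nu(\xi).$$

With $\lambda=r\zeta\bar\xi$, this gives

$$R_{f^+}(l)=2\int\frac{\lambda(1-\lambda^l)}{(1-\lambda)^2}\,d\nu,\qquad \operatorname{Re}f^+(\zeta)=\int\frac{1-r^2}{|1-\lambda|^2}\,d\nu .$$

By the first example, each of $R_{f^+}(n-t)$ and $\overline{R_{f^+}(t)}$ has mass at most

$$\frac{4r}{1-r^2}\operatorname{Re}f^+(\zeta)=\frac{2\operatorname{Re}f^+(\zeta)}{\sinh(L/n)}\le\frac{2n}{L}\operatorname{Re}f^+(\zeta).$$

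The same holds for $f^-$. Substituting in (10) proves (b). □

### 6.2. The Proof of Theorem 1

Put $\eta=\varepsilon/3$, $L=8/\eta$ and $r=e^{-L/n}$. Choose an integer $m\ge2$, depending only on $\eta$, such that

$$v^{m/2}\le(1+\eta)\big(1-\sqrt{1-v}\big)\qquad(0\le v\le1). \tag{11}$$

This is possible because the right side is at least $1$ near $v=1$ and at least $v/2$ everywhere.

*The filter.* Fix a decomposition of $x$ and weights $g_k$ as in (4). Put $\zeta_k=e^{i\omega_k}$ and $\delta=\sum|c_k|/(1+g_k)$. For $|z|<1/r$, define

$$G(z)=\frac{1-r}{1+r}\sum_kg_k\,\frac{1+rz\bar\zeta_k}{1-rz\bar\zeta_k},\qquad F=\frac1{1+G},\qquad B=1-F.$$

Every summand of $G$ has nonnegative real part, and the $k$th one contributes $g_k$ at $z=\zeta_k$. Hence $|F(\zeta_k)|\le1/(1+g_k)$, and throughout the disc

$$|F|^2\le\operatorname{Re}F\le|F|\le1,\qquad |B|^2\le1-\operatorname{Re}F=\operatorname{Re}B. \tag{12}$$

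Averaging the last inequality over the unit circle gives

$$\|B\|_{H^2}^2\le B(0)\le G(0)\le K\tanh\frac{L}{2n}\le\frac{KL}{N}.$$

Since $|1-F^m|\le m|B|$, Lemma 1(a) yields

$$\|T_Bh\|_{\mathcal A}\le2\sqrt{LK}\,\|h\|_2,\qquad\|T_{1-F^m}h\|_{\mathcal A}\le2m\sqrt{LK}\,\|h\|_2. \tag{13}$$

*Its action on atoms.* Let $u(\omega)=\operatorname{Re}F(e^{i\omega})$ and $\psi=1-\sqrt{1-u}$, so that $u\le2\psi$. We apply Lemma 1(b) to $B$, $F$ and $F^m$, with $(f^+,f^-)$ equal to

$$(0,F),\qquad(F,0),\qquad\Big(\frac{F+F^m}2,\ \frac{F-F^m}2\Big),$$

respectively. The last pair is allowed because $|F^m|\le|F|^2\le\operatorname{Re}F$. In each case the remainder in Lemma 1(b) is $\eta u/2\le\eta\psi$. By (11) and (12),

$$\|T_Ba_\omega\|_{\mathcal A}\le1-(1-\eta)\psi(\omega),\qquad\|T_{F^m}a_\omega\|_{\mathcal A}\le(1+2\eta)\psi(\omega). \tag{14}$$

Both $\|T_Fa_\omega\|_{\mathcal A}$ and $\|T_{F^m}a_\omega\|_{\mathcal A}$ are also at most $2|F(e^{i\omega})|$. Therefore

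$$\|T_Fx\|_{\mathcal A}\le2\delta,\qquad\|T_{F^m}x\|_{\mathcal A}\le2\delta. \tag{15}$$

*Conclusion.* Write $x+h=\sum_lb_la_{\theta_l}$ with $\sum|b_l|=\|x+h\|_{\mathcal A}$, and put $D=\sum|b_l|\psi(\theta_l)$. Apply (13)–(15) to the identities

$$x=T_B(x+h)-T_Bh+T_Fx,\qquad h=T_{F^m}(x+h)-T_{F^m}x+T_{1-F^m}h.$$

This gives

$$\|x\|_{\mathcal A}\le\|x+h\|_{\mathcal A}-(1-\eta)D+2\sqrt{LK}\,\|h\|_2+2\delta,$$

$$\|h\|_{\mathcal A}\le(1+2\eta)D+2m\sqrt{LK}\,\|h\|_2+2\delta.$$

Multiply the second inequality by $1-\varepsilon$ and add it to the first. The coefficient of $D$ is nonpositive, since $(1-3\eta)(1+2\eta)\le1-\eta$. Taking the infimum of $\delta$ proves (5). □

### 6.3. The Proof of Proposition 1

For $\tau>0$, let $\Psi(x)$ be the objective of (2) at $x$ minus its value at $x^*$, divided by $\tau$. For $\tau=0$, let $\Psi(x)=\|x\|_{\mathcal A}-\|x^*\|_{\mathcal A}$ on the feasible set. Put $h=\hat x-x^*$.

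Admissibility gives $|\langle w,\Phi h\rangle|\le\tau\|h\|_{\mathcal A}/2$. Theorem 1 with $\varepsilon=1/4$ and $C_0=C_{1/4}$ then gives, for every $K>0$,

$$\Psi(\hat x)\ge\frac{\|\Phi h\|_2^2}{2\tau}+\frac14\|h\|_{\mathcal A}-C_0E,\qquad E=\sqrt K\,\|h\|_2+\Delta_K(x^*). \tag{16}$$

When $\tau=0$, we have $\Phi h=0$ and the first term is omitted. Condition (6) has not been used so far.

Since $\Psi(\hat x)\le0$, we get $\|\Phi h\|_2^2\le2C_0\tau E$ and $\|h\|_{\mathcal A}\le4C_0E$. If $K\le K_0/(16C_0)^2$, then (6) and the arithmetic–geometric mean inequality give

$$\|h\|_2\le2\sqrt{2C_0\tau E}+\frac{E}{4\sqrt K}\le8C_0\tau\sqrt K+\frac{E}{2\sqrt K}.$$

Hence $\|h\|_2\le16C_0\tau\sqrt K+\Delta_K(x^*)/\sqrt K$. □

### 6.4. The Proof of Lemma 2

(a) Take $g_k=K|c_k|^p/\|c\|_p^p$ in (4). Then use $1+g\ge g^{1/p-1}$, which holds because $0\le1/p-1\le1$.

(b) We take powers of a filter that reproduces the signal, as in [12, 16]. The filter comes from a lemma of Halász [17], used for exponential sums in [18]. One-sided filters of the same size also appear in [12].

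Expand $x=\sum_\theta X_\theta a_\theta$ in the orthonormal basis indexed by the $N$ multiples of $2\pi/N$. If $n<24s^2$, then $\|X\|_{1/2}\le N^{3/2}\|x\|_2\lesssim s^3\|x\|_2$ and we are done. Otherwise put $q=\lfloor n/(12s)\rfloor\ge n/(24s)\ge s$.

Halász's lemma provides a polynomial $P$ of degree at most $q$ with $P(0)=1$, $P(1)=0$ and $|P|\le e^{C/q}$ on the unit circle. We recall a proof. The function

$$\kappa(\theta)=\Big|\frac1{q+1}\sum_{j=0}^qe^{ij\theta}\Big|^2$$

has mean $1/(q+1)$ and satisfies $1-\kappa\gtrsim\min(1,q^2\theta^2)$ on $[-\pi,\pi]$. So $-\log(1-\kappa)$ has mean $O(1/q)$. The outer Fejér–Riesz factor $P_0$ of $1-\kappa$ thus satisfies $|P_0|\le1$, $P_0(1)=0$ and $|P_0(0)|\ge e^{-C/q}$. Take $P=P_0/P_0(0)$.

Let $\omega_1,\dots,\omega_s$ include the frequencies of $x$, and put

$$Q(z)=\prod_{k=1}^sP(ze^{-i\omega_k}),\qquad b=1-Q.$$

Then $b(e^{i\omega_k})=1$ and $\deg b\le n/12$. Since $Q(0)=1$, discrete Parseval gives

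$$\sum_\theta|b(e^{i\theta})|^2=N\big(\|Q\|_{H^2}^2-1\big)\le N\big(e^{2Cs/q}-1\big)\lesssim s^2 .$$

Define

$$x^+=\sum_\theta b(e^{i\theta})^3X_\theta a_\theta,\qquad x^-=\sum_\theta\overline{b(e^{i\theta})}^{\,3}X_\theta a_\theta .$$

By Hölder's inequality, both coefficient sequences have $\ell_{1/2}$ quasi-norm at most

$$\Big(\sum_\theta|b(e^{i\theta})|^2\Big)^{3/2}\|X\|_2\lesssim s^3\|x\|_2.$$

Write $b^3=\sum_{j\le n/4}\beta_jz^j$. For $t\le3n/4$ we have $x^+_t=\sum_j\beta_jx_{t+j}=x_t$, because $b^3=1$ at every frequency of $x$. Likewise $x_t^-=x_t$ for $t\ge n/4$.

Fix a smooth $2$-periodic function $\chi(v)=\sum_j\chi_je^{i\pi jv}$ that equals $1$ on $[0,1/4]$ and $0$ on $[3/4,1]$. Then

$$x_t=\chi(t/n)\,x_t^++\big(1-\chi(t/n)\big)\,x_t^-\qquad(0\le t\le n).$$

Multiplication by $e^{i\pi jt/n}$ maps atoms to atoms, and $\sum_j|\chi_j|^{1/2}$ is a finite absolute constant. Expanding the products gives the required decomposition. □

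### 6.5. The Proof of Theorem 2

We verify (6) with $K_0\asymp K_M$. Write $W(S)=\mathbb E\sup_{h\in S}\langle g,h\rangle$ for the Gaussian width of $S\subset\mathbb R^N$. We use two published results.

- If $U$ consists of at least two points of the unit ball and $0<\varrho\le1$, then $W(\operatorname{conv}U\cap\{\|h\|_2\le\varrho\})\le4\max\{1,\log(4e|U|\varrho^2)\}^{1/2}$ [19, Proposition 1].
- If $S$ is a closed subset of the unit sphere, then $\sqrt M\min_{h\in S}\|\Phi h\|_2\ge\sqrt{M-1}-W(S)-v$ with probability at least $1-e^{-v^2/2}$ [20].

Let $k=\alpha K_M$ for a small absolute $\alpha>0$. If $k<1$, then (6) holds with $K_0=k/2$, because $\|h\|_2\le\|h\|_{\mathcal A}$. So assume $k\ge1$, which forces $M\ge1/\alpha$.

Let $U$ consist of $\pm\operatorname{Re}a_\omega$ and $\pm\operatorname{Im}a_\omega$ for $8N$ equally spaced frequencies. For real $q\in\mathbb R^N$, Bernstein's inequality gives

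$$\|q\|_{\mathcal A}^*\le\frac{\sqrt2}{1-\pi/8}\max_{u\in U}\langle u,q\rangle\le3\max_{u\in U}\langle u,q\rangle.$$

By duality, the set $S=\{h\in\mathbb R^N:\|h\|_2=1,\ \|h\|_{\mathcal A}\le\sqrt k\}$ lies in $3\sqrt k\operatorname{conv}U$. Hence, for small $\alpha$,

$$W(S)\le12\sqrt{k\log(40N/k)}\le12\sqrt{\alpha M\big(2+\log(40/\alpha)\big)}\le\sqrt M/8.$$

With probability at least $1-e^{-M/128}$, it follows that $\|\Phi h\|_2\ge1/2$ on $S$. This gives (6) for real $h$ with $K_0=k$. Taking real or imaginary parts does not increase the atomic norm, so (6) holds for complex $h$ with $K_0=k/2$.

Now apply Proposition 1 and Lemma 2(a) with

$$K=\min\{K_0/C,\ (\|c\|_p/\tau)^p\},$$

letting $K\to0$ if $c=0$. This proves (7). Lemma 2(b) and the case $p=1/2$ give (8). For $\Phi=I$, condition (6) holds for every $K_0$, and we let $K_0\to\infty$. □

### 6.6. The Proof of Theorem 3

The idea is to find a signal whose minimal decomposition has a long tail, which problem (2) profits from removing.

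Put $\ell=1$ if $s=2$, and $\ell=\min\{\lfloor s/3\rfloor,\lfloor\sqrt n/4\rfloor\}$ if $s\ge3$. Let $\rho=\ell^3$ and $\theta_k=\pi k/n$. Note that $\ell\ge1$ and $4\ell^2\le n/4$.

*Step 1: a vector with an inverse-square tail.* We construct a unit vector $x=\sum_{-n<k\le n}\mu_ka_{\theta_k}$ with all $\mu_k\ge0$ and

$$\mu_k\lesssim\frac{\rho}{k^2}\quad(2\le k<n),\qquad\sum_{K\le k<2K}\mu_k\gtrsim\frac\rho K\quad(4\ell^2\le K\le n/2). \tag{17}$$

In both cases below, $x$ is the normalized restriction to $\{0,\dots,n\}$ of an even $2n$-periodic sequence $Y$. Thus

$$\mu_k=\frac{\sqrt N}{2n}\Big(\sum_{t=0}^nY_t^2\Big)^{-1/2}\hat Y_k,\qquad \hat Y_k=\sum_{-n<t\le n}Y_te^{-i\theta_kt}.$$

For $s=2$, let $\beta=\pi/(2n)$ and $Y_t=\sin(\pi/4-\beta|t|)$ for $|t|\le n$. Then $\sum_{t=0}^nY_t^2\asymp N$, so $x$ has two lines, at $\pm\beta$, with bounded amplitudes. Over one period, $Y_{t+1}+Y_{t-1}-2\cos\beta\,Y_t$ equals $-\sqrt2\sin\beta$ at $t=0$, equals $\sqrt2\sin\beta$ at $t=n$, and vanishes elsewhere. Therefore

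$$\hat Y_k=0\quad(k\text{ even}),\qquad\hat Y_k=\frac{\sqrt2\sin\beta}{\cos\beta-\cos\theta_k}>0\quad(k\text{ odd}).$$

This is a discrete form of M. Riesz's interpolation formula. It gives $\mu_k\asymp k^{-2}$ for odd $k$ with $2\le k<n$, and (17) follows.

For $s\ge3$, we use a positive combination of tents, as in Pólya's criterion. Put $J=n/\ell^2\ge16$. For $1\le j\le n$, define $\phi_j\in(0,\pi/2]$ by $\sin^2\phi_j=j/n$, and let

$$v_j=\Big(\frac{\sin\ell\phi_j}{\ell\sin\phi_j}\Big)^6,\qquad Y_t=\sum_{j=1}^nv_j\,(j-|t|)_+\quad(|t|\le n).$$

The weight $v_j$ is a polynomial in $j$ of degree $3(\ell-1)$. So on $\{0,\dots,n\}$, $Y_t$ is a polynomial in $t$ of degree at most $3\ell-1$.

We have $0\le v_j\le\min\{1,(J/j)^3\}$, and $v_j\ge(2/\pi)^6$ for $j\le J$. It follows that $Y_t\lesssim J^2\min\{1,J/t\}$ for $0\le t\le n$, and $Y_t\gtrsim J^2$ for $0\le t\le J/4$. Hence $\sum_{t=0}^nY_t^2\asymp J^5$.

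The Fourier transform of the $j$th tent is $\sin^2(j\theta/2)/\sin^2(\theta/2)\ge0$. So all $\mu_k$ are nonnegative, and

$$\mu_k\asymp\frac{\rho}{Jk^2}\sum_{j=1}^nv_j\sin^2\frac{\pi jk}{2n}\qquad(1\le k\le n).$$

Since $\sum v_j\lesssim J$, the first part of (17) holds. For $J/2\le j\le J$ and integers $K\ge4\ell^2$,

$$\sum_{K\le k<2K}\sin^2\frac{\pi jk}{2n}\ge\frac K2-\frac1{2\sin(\pi j/2n)}\ge\frac K2-\ell^2\ge\frac K4 .$$

Summing over these $j$ gives the second part.

*Step 2: the signal and its removable pieces.* For each integer $K\in[4\ell^2,n/2]$, put $d_K=\sum_{K\le k<2K}\mu_ka_{\theta_k}$.

Every decomposition with nonnegative amplitudes attains the atomic norm, since $\|u\|_{\mathcal A}\ge\sqrt N|u_0|$ for all $u$. Thus $\|x-d_K\|_{\mathcal A}=\|x\|_{\mathcal A}-\|d_K\|_{\mathcal A}$. By (17) and Parseval's identity over a period of length $2n$,

$$\|d_K\|_{\mathcal A}\gtrsim\rho/K,\qquad\|d_K\|_2\lesssim\rho K^{-3/2}. \tag{18}$$

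For $s=2$, take $x^*=x$. For $s\ge3$, replace $t$ in the polynomial $x_t$ by $(e^{i\nu t}-1)/(i\nu)$, and normalize. This gives unit vectors in $\mathcal E_{3\ell}\subset\mathcal E_s$ that tend to $x$ as $\nu\to0$. Let $x^*$ be one of them with $\|x^*-x\|_{\mathcal A}\le\frac18\min_K\|d_K\|_{\mathcal A}$. In both cases, using Lemma 2(b),

$$\|x^*-d_K\|_{\mathcal A}\le\|x^*\|_{\mathcal A}-\tfrac34\|d_K\|_{\mathcal A},\qquad\Delta_{K'}(x^*)\lesssim\rho/K'\quad(K'>0). \tag{19}$$

*Step 3: the random events.* Let $C_1$ be a large absolute constant. Given $\tau$, let $K$ be the least power of two that is at least

$$\max\big\{4\ell^2,\ C_1\min\{K_M,\sqrt{\rho/\tau}\}\big\}.$$

If $M\le n/(4C_1)$, then $K\le n/2$. As $\tau$ varies, $K$ takes at most $2+\log_2(C_1M)$ values. By the chi-squared tail bound and a union bound, $\|\Phi d_K\|_2\le2\|d_K\|_2$ for all of them, with probability at least $1-Ce^{-M/C}$.

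We also use the quotient property of Gaussian matrices ([21]; see [22, Chapter 11]). For $N\ge2M$, with probability at least $1-e^{-M/C}$, every $b\in\mathbb C^M$ equals $\Phi u$ for some $u$ with $\|u\|_1\lesssim\sqrt{K_M}\|b\|_2$.

By rotation invariance, we may apply this in the real orthonormal Fourier basis, whose vectors have atomic norm at most $\sqrt2$. So there is $d'$ with

$$\Phi d'=\Phi d_K,\qquad\|d'\|_{\mathcal A}\lesssim\sqrt{K_M}\,\|d_K\|_2. \tag{20}$$

*Step 4: a competitor to $x^*$.* Put $\delta=\|d_K\|_{\mathcal A}$, and let $\Psi$ be as in Section 6.3. We claim that $\Psi(\hat x)\le-\delta/8$ if $C_1$ is large.

If $K\ge C_1K_M$, then (18) and (20) give $\|d'\|_{\mathcal A}\le\delta/2$. The vector $x^*-d_K+d'$ has the same measurements as $x^*$, so (19) gives $\Psi(x^*-d_K+d')\le-\delta/4$.

Otherwise $\tau>0$ and $K\ge C_1\sqrt{\rho/\tau}$. Then (18) gives $2\|d_K\|_2^2/\tau\le\delta/8$. By admissibility and (19),

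$$\Psi(x^*-d_K)\le\frac{2\|d_K\|_2^2}{\tau}+\frac\delta2-\frac{3\delta}4\le-\frac\delta8 .$$

This proves the claim.

*Step 5: from the objective to the error.* By the claim, (16), (18) and (19), for every $K'>0$,

$$\frac\rho K\lesssim\sqrt{K'}\,\|\hat x-x^*\|_2+\frac\rho{K'} .$$

Taking $K'$ to be a large constant multiple of $K$ gives

$$\|\hat x-x^*\|_2\gtrsim\rho K^{-3/2}\gtrsim\min\big\{1,\ (\ell^2/K_M)^{3/2}+(\ell\tau)^{3/4}\big\}.$$

If $\ell\ge s/5$, this is (9). Otherwise $\ell^2\ge n/64\gtrsim K_M$, and the right side is of order one. This proves (a).

For (b), let $K$ be the least power of two that is at least $\max\{4\ell^2,C_1\sqrt{\rho/\tau}\}$. The assumption $\tau\ge Cs^3/N^2$ ensures $K\le n/2$. The second case of Step 4 and Step 5 apply with $\Phi=I$, and give

$$\|\hat x-x^*\|_2\gtrsim\min\{1,(\ell\tau)^{3/4}\}.$$

Either $\ell\ge s/5$, or $s\ge\ell\gtrsim\sqrt N$, in which case $\ell\tau\gtrsim1$. In both cases (b) follows. □
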